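# Exponentially Vanishing Gradients in the Householder and SVD Parameterizations at Random Reflectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal RNNs and Spectral-RNN control the flow of gradients through time by building the transition matrix from Householder reflectors of decreasing length. The gradient used in training must also pass through the Jacobian of this parameterization. We determine how small this Jacobian can make a gradient when the Householder vectors have independent, uniformly random directions, as they do after Gaussian initialization. For a full $n\times n$ orthogonal factor, its smallest singular value is $e^{-n+o(n)}$ with high probability. For $m\gg\ln n$ reflectors it is $b^{-m+o(m)}$, with an explicit base $b\in(2,e]$ that depends only on $n-m$. Many directions are affected: for $\ln n\ll L\ll m$, about $m^2/(4L)$ singular values lie below $e^{-L}$. We also prove a lower bound that uses no linearization. For $e^{-cn}\le\delta\le e^{-2}$, a random full product has, with high probability, an orthogonal target within spectral distance $\delta$ that gradient descent needs time $\Omega(\delta^{-2}/\ln(1/\delta))$ to approach within $\delta/2$. Enlarging one entry of each Householder vector restores polynomial conditioning at initialization.

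## 1 Introduction

Back propagation in a recurrent neural network (RNN) multiplies by the transition matrix once per time step, so singular values far from 1 make gradients vanish or explode. Zhang, Lei and Dhillon [16] address this with Spectral-RNN. It stores the transition matrix as $W=U\Sigma V^\top$, keeps $\Sigma$ near the identity, and writes $U$ and $V$ as products of Householder reflectors whose vectors have lengths $n,n-1,n-2,\dots$. They prove that this parameterization reaches every matrix, and they observe that it has exactly as many degrees of freedom as the matrix itself.

Training, however, updates the Householder vectors. Since no degree of freedom is redundant, every small singular value of the Jacobian is a direction in which the model can move but receives almost no gradient. One would like to strengthen the expressivity theorems of [16] to say that, at typical parameters, a small change of the matrix needs only a small change of the vectors.

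We show that no such strengthening holds with polynomial constants, and we find the exact exponential loss. For Householder vectors with independent uniform directions, the following hold with probability tending to 1.

- With $m\gg\ln n$ reflectors, the smallest singular value of the Jacobian decays exponentially in $m$. The base is $e$ for the full parameterization and decreases to 2 as $n-m$ grows. The same rates govern Spectral-RNN when the entries of $\Sigma$ are polynomially separated, and without separation they are upper bounds.

- For $\ln n\ll L\ll m$, the number of singular values below $e^{-L}$ is $(1+o(1))m^2/(4L)$.

- When only the first $m$ columns of the product are used, as for rectangular weight matrices, the base is $e$ for every $n>m\gg\ln n$.

- For a full orthogonal factor and $2\le L\le cn$, there is a change of size at most $e^{-L}$ that forces the Householder vectors to move by $\Omega(L^{-1/2})$ in root mean square. This gives a lower bound for gradient descent on the nonlinear objective.

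The paper [16] does not prescribe how to initialize the reflectors. Our results describe almost all of its parameter space by volume, and we also give an initialization at which the Jacobian is polynomially conditioned.

Section 2 reviews earlier work. Section 3 treats one orthogonal factor, Section 4 treats Spectral-RNN and other initializations, and Section 5 treats rectangular matrices. Section 6 contains the lower bounds for training, and Section 7 concludes. Proofs are in Appendix A.

## 2 Related Work

Arjovsky et al. [1] proposed unitary transition matrices. Mhammedi et al. [10] parameterized orthogonal ones by reflectors of decreasing length, and [16] used two such products to form an SVD. Obukhov et al. [12] use reflectors of the same shape for orthonormal frames. Mathiasen et al. [9] and Likhosherstov et al. [8] parallelize Householder products. The latter also prove that stochastic gradient descent approaches stationary points in the Householder vectors.

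Lezcano-Casado [7] and Levin, Kileel and Boumal [6] study how a parameterization can create critical points where its differential is singular. The differential considered here is almost surely nonsingular, so their criteria do not detect the effect. Shamir [14] and Hu, Xiao and Pennington [5] prove training times exponential in the depth for narrow linear networks with random weights, and [5] shows that orthogonal weights remove the problem. Our lower bound holds for one exactly orthogonal layer. These works leave the following question: *how much of the gradient survives the passage from the matrix to its Householder vectors?*

The closest result is due to Viswanath and Trefethen [15], who proved that a Gaussian triangular matrix has condition number $2^{n+o(n)}$. Ballard et al. [2] showed that the Householder vectors of $Q$ can be recovered from an LU factorization of $I-Q$, up to signs. Together these facts suggest ill-conditioning. They do not establish it, because a perturbation bound for LU only bounds the sensitivity from above. They also do not give the true base $e$.

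Our Lemma 3 extends the product formula of [15] to trapezoidal matrices and to volumes. Reading growth rates from volumes is the method Newman [11] used for Lyapunov exponents. A logarithmic accumulation of singular values at zero appears in the limiting law of Dykema and Haagerup [4] for triangular matrices; see also Cheliotis [3]. That law concerns fixed scales, while we need superpolynomially small ones. Lemma 1 applies the idea of the compact WY representation [13] to reflections of the space of skew-symmetric matrices. To our knowledge, the conditioning of the Householder parameterization at random parameters has not been determined before.

## 3 The Jacobian of the Householder parameterization

For $j=1,\dots,m$, let $y_j\in\mathbb R^n$ be a unit vector whose first $j-1$ entries vanish. Put
$$Y=(y_1|\cdots|y_m),\qquad H_j=I-2y_jy_j^\top,\qquad Q(Y)=H_1\cdots H_m. \tag{1}$$
This is the map $\mathcal M_{n-m+1}$ of [16], with its vectors padded and normalized. The matrix $Y$ is lower trapezoidal, and $Y_c$ denotes its leading $c\times c$ block. The reflector $H_n$ is constant, so $n$ and $n-1$ reflectors give Jacobians with the same singular values. We assume $m\le n-1$ except in Section 6.2.

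The tangent space of the parameters is
$$\mathcal T=\{\Gamma=(\gamma_1|\cdots|\gamma_m)\text{ lower trapezoidal}:\ \gamma_j\perp y_j\text{ for all }j\},$$
of dimension $d=nm-m(m+1)/2$. Let $J:\mathcal T\to\mathbb R^{n\times n}$ be the differential of (1). For a loss $\ell(Q)$, the gradient with respect to the Householder vectors is $J^*\nabla\ell(Q)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. Singular values $s_1\le s_2\le\cdots$ are listed in *increasing* order, one for each dimension of the domain.

We call $Y$ *random* if the $y_j$ are independent and uniform on their spheres. Equivalently, $Y=GD^{-1}$, where $G$ is lower trapezoidal with independent $N(0,1)$ entries and $D$ is the diagonal matrix of its column norms. "With high probability" (w.h.p.) means with probability $1-O(1/n)$.

With $\psi$ the digamma function, define
$$\lambda_q=\frac12\Big[\psi\Big(\frac{q+1}2\Big)-\psi\Big(\frac q2\Big)\Big]=\frac1q-\frac1{q+1}+\frac1{q+2}-\cdots,\qquad \Delta=\sqrt{m\ln n}+\ln n .$$
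The $\lambda_q$ are positive and decreasing, $\lambda_1=\ln2$, and $\lambda_q+\lambda_{q+1}=1/q$.

**Theorem 1.** *Let $1\le m\le n-1$ and let $Y$ be random. Then w.h.p.*
$$\ln s_1(J)=-(\ln2+\lambda_{n-m+1})\,m+O(\Delta).$$
*In particular, the full parameterization has $s_1(J)=\exp(-n+O(\sqrt{n\ln n}))$.*

The largest singular value always lies between $2\sqrt2$ and $2\sqrt{2m}$. So Theorem 1 also gives the condition number, and rescaling the learning rate cannot remove the effect.

| $n-m$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| base $b$ | $e$ | $4/\sqrt e$ | $e^{5/6}$ | $2$ |

Table 1: The base in $s_1(J)=b^{-m+o(m)}$, for $m\gg\ln n$.

The next theorem counts the attenuated directions.

**Theorem 2.** *Let $Y$ be random, and let $n\to\infty$ with $m\le n-1$, $L/\ln n\to\infty$ and $L/m\to0$. Let $N(L)$ be the number of singular values of $J$ that are at most $e^{-L}$. Then, in probability,*
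$$N(L)=(1+o(1))\,\frac{m^2}{4L}.$$

For the full parameterization and $\varepsilon=e^{-L}$ in this range, a fraction of about $1/(2\ln(1/\varepsilon))$ of all directions is scaled by $\varepsilon$ or less.

Both proofs first replace $J$ by a map that is linear in $Y$:
$$\mathcal A:\mathcal T\to\mathbb R^{n\times n},\qquad \mathcal A\Gamma=\Gamma Y^\top-Y\Gamma^\top. \tag{2}$$

**Lemma 1.** *For every $Y$ and every $i$, $\ s_i(\mathcal A)/(4m)\le s_i(J)\le4m\,s_i(\mathcal A)$.*

**Lemma 2.** *Suppose all $Y_{jj}\ne0$. Let $\rho$ be the distance from $y_m$ to the span of the other columns, and let $w=YY_m^{-1}e_1-e_1$. Then*
$$\frac{s_1(Y)\,s_1(Y_m)}{2\sqrt m}\le s_1(\mathcal A)\le\frac{\sqrt2\,\rho}{|Y_{mm}|\,\|w\|}.$$

Lemma 2 accounts for the two terms in Theorem 1. The triangle $Y_m$ contributes $\ln2$, and the whole trapezoid $Y$ contributes $\lambda_{n-m+1}$.

## 4 Gradients in Spectral-RNN

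### 4.1 The SVD parameterization

Spectral-RNN sets $W=Q(Y_U)\operatorname{diag}(\sigma)\,Q(Y_V)^\top$, with $m_1$ and $m_2$ reflectors. Let $J_W$ be the differential with respect to $(Y_U,Y_V,\sigma)$. We call $\sigma\in[1/2,2]^n$ *separated* if its entries differ pairwise by at least $\beta=n^{-C_0}$, for a fixed $C_0>0$. Implied constants may depend on $C_0$.

**Corollary 1.** *Let $Y_U,Y_V$ be random, with $1\le m_1,m_2\le n-1$ and $m=\max(m_1,m_2)$. If $\sigma$ is separated, then w.h.p.*
$$\ln s_1(J_W)=-(\ln2+\lambda_{n-m+1})\,m+O(\Delta).$$
*If also $\ln n\ll L\ll\min(m_1,m_2)$, then in probability $J_W$ has $(1+o(1))(m_1^2+m_2^2)/(4L)$ singular values that are at most $e^{-L}$. For arbitrary $\sigma\in[1/2,2]^n$, the first formula remains an upper bound and the count remains a lower bound.*

Thus no choice of the interval around 1 in which [16] keeps $\sigma$ removes these small singular values.

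### 4.2 Other initializations

Gaussian entries are needed only for the exact constants. The next proposition covers, for example, uniformly distributed entries.

**Proposition 1.** *Let the entries of $G$ on and below the diagonal be i.i.d. with mean 0, variance 1, finite fourth moment and bounded density, and let $Y=GD^{-1}$. Then w.h.p. $s_1(J)\le n^Ce^{-cm}$. The constants, including $c>0$, depend only on the distribution.*

The cause is that the leading entry of each vector is no larger than the others. The standard sign choice in Householder QR makes this entry large, and the same can be done at initialization.

**Proposition 2.** *Let $G$ have independent $N(0,1)$ entries below the diagonal and $G_{jj}=\sqrt m$, and let $Y=GD^{-1}$. Then w.h.p. $J$ has condition number $O(n^4)$.*

## 5 Extension to Rectangular Weight Matrices

For $W\in\mathbb R^{m\times n}$ with $m<n$, [16] writes $W=U\operatorname{diag}(\sigma)V_L^\top$. Here $U$ is a full product of $m\times m$ reflectors, and $V_L$ consists of the first $m$ columns of $Q(Y)$. Let $J_L$ be the differential of $Y\mapsto V_L$.

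**Theorem 3.** *Let $2\le m\le n-1$ and let $Y$ be random. Then w.h.p.*
$$\ln s_1(J_L)=-m+O(\Delta).$$
*If the vectors of $U$ are also random and $\sigma\in[1/2,2]^m$ is separated, the same formula holds for the Jacobian of $W$, with probability $1-O(1/m)$.*

Extra rows therefore no longer improve the base. The rate is set by the product of the two smallest singular values of $Y_m$, and $\lambda_1+\lambda_2=1$.

## 6 Lower Bounds for Training

We consider the problem of fitting a target matrix under squared Frobenius loss.

### 6.1 The linearized problem

**Corollary 2.** *Let $m=n-1$, let $Y$ be random, and let $R$ be a uniformly random unit tangent vector to the orthogonal group at $Q(Y)$. Run $t$ steps of gradient descent on $\frac12\|J\Gamma-R\|^2$ from $\Gamma=0$, with step size $n^{-O(1)}\le\eta\le\|J\|_2^{-2}$. If $\ln n\ll\ln t\ll n$, then, in probability over $Y$,*
$$\mathbb E_R\|J\Gamma_t-R\|^2=\frac{1+o(1)}{\ln t}.$$

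In this range, halving the loss requires squaring the number of steps.

### 6.2 The nonlinear problem

One might hope that a small move of the parameters removes the degeneracy. The next theorem rules this out for a suitable target, whatever algorithm is used.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $m=n$, let $Y$ be random, let $2\le L\le cn$, and put $\delta=e^{-L}$. Then w.h.p. there is a matrix $Q^*$ in the image of (1), with $\delta/2<\|Q(Y)-Q^*\|_2\le\delta$, such that every parameter $Y'$ satisfies*
$$\|Q(Y')-Q^*\|_2\le\delta/2\quad\Longrightarrow\quad\frac1n\sum_{j=1}^n\|y_j'-y_j\|^2\ge\frac{c}{\ln(1/\delta)} .$$

The target is explicit: the eigenvalues of $Q(Y)$ within $\delta$ of 1 are moved out to distance $\delta$.

Call a sequence of parameters $\theta^0,\theta^1,\dots$ a *descent sequence* with step sizes $\eta_t>0$ if
$$\ell(\theta^t)-\ell(\theta^{t+1})\ge\|\theta^{t+1}-\theta^t\|^2/(2\eta_t). \tag{3}$$
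Its *time* is $\sum_t\eta_t$, which is at most the number of iterations when all $\eta_t\le1$. Gradient descent satisfies (3) whenever $1/\eta_t$ bounds the Lipschitz constant of the gradient along the step. The Householder vectors start at unit length and need not be renormalized.

**Corollary 3.** *Start from $n$ random reflectors in each orthogonal factor. The following hold w.h.p.*

*(a) For $\delta$ and $Q^*$ as in Theorem 4, every descent sequence for $\frac12\|Q-Q^*\|^2$ needs time $\Omega(\delta^{-2}/\ln(1/\delta))$ to reach $\|Q-Q^*\|_2\le\delta/2$.*

*(b) For Spectral-RNN with separated initial $\sigma$, there is a target $W^*$ with the same singular values for which every descent sequence for $\frac12\|W-W^*\|^2$ needs time $e^{\Omega(n)}$ to divide $\|W-W^*\|_2$ by $80\sqrt n/\beta$.*

The delay in (a) comes entirely from the parameterization. Under gradient flow on the orthogonal group itself, each angular error obeys $\dot\phi=-\sin\phi$, and the error is below $\delta/2$ by time 1.

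## 7 Conclusions

At random reflectors, the parameterization of [16] has an exponentially ill-conditioned Jacobian, even though its orthogonal factors are perfectly conditioned. We found the exact rate, counted the affected directions, and showed that the obstruction persists in nonlinear training.

These results are asymptotic and do not conflict with the experiments in [16]. The targets in Section 6.2 depend on the initial point, and the exponential time bounds use exponentially close targets. Corollary 3 does not cover methods that violate (3), as Adam may, although Theorem 4 still applies to them. It remains open whether the conditioning given by Proposition 2 persists throughout training.

## References

[1] M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. *ICML*, 2016.

[2] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, N. Knight, and H. D. Nguyen. Reconstructing Householder vectors from tall-skinny QR. *J. Parallel Distrib. Comput.*, 85, 2015.

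[3] D. Cheliotis. Triangular random matrices and biorthogonal ensembles. *Statist. Probab. Lett.*, 134, 2018.

[4] K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. *Amer. J. Math.*, 126, 2004.

[5] W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. arXiv:2001.05992, 2020.

[6] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 2025.

[7] M. Lezcano-Casado. Trivializations for gradient-based optimization on manifolds. *NeurIPS*, 2019.

[8] V. Likhosherstov, J. Davis, K. Choromanski, and A. Weller. CWY parametrization: a solution for parallelized optimization of orthogonal and Stiefel matrices. arXiv:2004.08675, 2020.

[9] A. Mathiasen, F. Hvilshøj, J. R. Jørgensen, A. Nasery, and D. Mottin. What if neural networks had SVDs? arXiv:2009.13977, 2020.

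[10] Z. Mhammedi, A. Hellicar, A. Rahman, and J. Bailey. Efficient orthogonal parametrisation of recurrent neural networks using Householder reflections. *ICML*, 2017.

[11] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

[12] A. Obukhov, M. Rakhuba, A. Liniger, Z. Huang, S. Georgoulis, D. Dai, and L. Van Gool. Spectral tensor train parameterization of deep learning layers. arXiv:2103.04217, 2021.

[13] R. Schreiber and C. Van Loan. A storage-efficient WY representation for products of Householder transformations. *SIAM J. Sci. Stat. Comput.*, 10, 1989.

[14] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

[15] D. Viswanath and L. N. Trefethen. Condition numbers of random triangular matrices. *SIAM J. Matrix Anal. Appl.*, 19, 1998.

[16] J. Zhang, Q. Lei, and I. S. Dhillon. Stabilizing gradients for deep neural networks via efficient SVD parameterization. arXiv:1803.09327, 2018.

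## Appendix A Proofs

We write $a\wedge b=ab^\top-ba^\top$. For positive numbers, $a\approx b$ means $|\ln(a/b)|=O(\ln n)$.

### A.1 Proof of Lemma 1

Let $\mathcal Z$ be the space of skew-symmetric matrices supported on rows and columns $m+1,\dots,n$. Let $\Pi$ be the orthogonal projection onto its complement. For use in Theorem 3, we also prove the lemma with $(J_L,\Pi\mathcal A)$ in place of $(J,\mathcal A)$.

*Proof.* In the direction $\gamma_j$ we have $(dH_j)H_j=2\,\gamma_j\wedge y_j$. Hence
$$(J\Gamma)Q^\top=2\sum_jH_1\cdots H_{j-1}(\gamma_j\wedge y_j)H_{j-1}\cdots H_1 .$$
The map $A_j\gamma=(\gamma\wedge y_j)/\sqrt2$ is an isometry from the $j$th column space of $\mathcal T$ into the skew-symmetric matrices. So $R_j=I-2A_jA_j^*$ is an orthogonal involution of the skew-symmetric matrices, and $R_jA_j=-A_j$.

Suppose $\Omega$ is skew-symmetric and supported on rows and columns $j,\dots,n$. Then $A_j^*\Omega=\sqrt2\,\Omega y_j$, so
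$$R_j\Omega=\Omega-2(\Omega y_j)\wedge y_j=H_j\Omega H_j,$$
and this matrix is supported on the same rows and columns. Iterating gives
$$(J\Gamma)Q^\top=2\sqrt2\sum_jR_1\cdots R_{j-1}A_j\gamma_j,\qquad Q\mathcal ZQ^\top=R_1\cdots R_m\mathcal Z .$$
Put $B_j=R_m\cdots R_{j+1}A_j$, $A=(A_1|\cdots|A_m)=\mathcal A/\sqrt2$ and $B=(B_1|\cdots|B_m)$. Applying $R_m\cdots R_1$ to both identities yields
$$\|J\Gamma\|=2\sqrt2\,\|B\Gamma\|,\qquad\operatorname{dist}(Q^\top J\Gamma,\mathcal Z)=2\sqrt2\,\|\Pi B\Gamma\|. \tag{4}$$
Each $B_j$ is an isometry, so $s_1(J)\le2\sqrt2\le\|J\|_2\le2\sqrt{2m}$.

The norm of the first $m$ columns of a skew-symmetric matrix is between $1/\sqrt2$ and 1 times its distance to $\mathcal Z$. Therefore
$$2\|\Pi B\Gamma\|\le\|J_L\Gamma\|\le2\sqrt2\,\|\Pi B\Gamma\|. \tag{5}$$

Telescoping $R_m\cdots R_{j+1}-I$ from either end gives
$$B_j=A_j-2\sum_{i>j}A_i\,(A_i^*R_{i-1}\cdots R_{j+1}A_j),\qquad A_j=B_j+2\sum_{i>j}B_i\,(A_i^*A_j).$$
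Thus $B=AS$ and $A=BS'$, where $S$ and $S'$ are $m\times m$ block matrices whose blocks have norm at most 2. Both have norm at most $2m$. Corresponding singular values of $A$ and $B$ therefore agree within a factor $2m$, and so do those of $\Pi A$ and $\Pi B$. Now apply (4) and (5). □

### A.2 Proof of Lemma 2

Let $\bar{\mathcal A}$ be the map (2) on all of $\mathbb R^{n\times m}$. We use two facts about it.

First, write $s_j=s_j(Y)>0$ and pass to the singular bases of $Y$. Up to skew symmetry, the entries of $\bar{\mathcal A}\Gamma$ that can be nonzero are $\Gamma_{ij}s_j-s_i\Gamma_{ji}$ for $i<j\le m$, and $\Gamma_{ij}s_j$ for $j\le m<i$. So the nonzero singular values of $\bar{\mathcal A}$ are
$$\sqrt{2(s_i^2+s_j^2)}\quad(i<j),\qquad\sqrt2\,s_j\quad(n-m\text{ times each}), \tag{6}$$
and its kernel is $\mathcal K=\{YM:M=M^\top\}$.

Second, let $\Gamma$ be lower trapezoidal with zero diagonal. Projecting it onto $\mathcal T$ subtracts $Y$ times a diagonal matrix, which leaves $\bar{\mathcal A}\Gamma$ unchanged. Since the $j$th entry of $\gamma_j$ vanishes, the projected column satisfies
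$$\|\gamma_j-\langle\gamma_j,y_j\rangle y_j\|\ge|Y_{jj}|\,\|\gamma_j\|. \tag{7}$$

*Proof of the lower bound.* Write $\Gamma\in\mathcal T$ as $YM+\Gamma^\perp$, with $M$ symmetric and $\Gamma^\perp\perp\mathcal K$. By (6), $\|\mathcal A\Gamma\|\ge\sqrt2\,s_1(Y)\|\Gamma^\perp\|$.

For $1\le c<m$, let $M^{(c)}\in\mathbb R^c$ be the part of column $c+1$ of $M$ above the diagonal. The corresponding part of $YM$ is $Y_cM^{(c)}$. Since $\Gamma$ vanishes above the diagonal,
$$\sum_{c<m}\|Y_cM^{(c)}\|^2\le\|\Gamma^\perp\|^2. \tag{8}$$
Let $M^\circ$ be the off-diagonal part of $M$. As $\Gamma$ is orthogonal to $Y(M-M^\circ)$,
$$\|\Gamma\|\le\|YM^\circ+\Gamma^\perp\|\le\sqrt m\,\|M^\circ\|+\|\Gamma^\perp\|. \tag{9}$$
The matrix $Y_c^{-1}$ is a submatrix of $Y_m^{-1}$, so $s_1(Y_c)\ge s_1(Y_m)$. Hence (8) gives $\|M^\circ\|\le\sqrt2\|\Gamma^\perp\|/s_1(Y_m)$. Using (9) and $s_1(Y_m)\le1$, we get $\|\Gamma\|\le(1+\sqrt2)\sqrt m\,\|\Gamma^\perp\|/s_1(Y_m)$, which proves the bound. □

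*Proof of the upper bound.* Choose $v\in\mathbb R^m$ with $v_m=1$ and $\|Yv\|=\rho$. Put $z=Y_m^{-1}e_1$, so that $Yz=e_1+w$ and $w$ is supported below row $m$. Let $\Lambda$ be the strictly lower triangular part of $z\wedge v$, and set
$$\Gamma=Y\Lambda-wv^\top .$$
This matrix is lower trapezoidal with zero diagonal, and its last column is $-w$. Moreover,
$$\bar{\mathcal A}\Gamma=(Yz)\wedge(Yv)-w\wedge(Yv)=e_1\wedge(Yv),$$
which has norm at most $\sqrt2\rho$. By (7), the projection of $\Gamma$ onto $\mathcal T$ has norm at least $|Y_{mm}|\|w\|$. □

### A.3 Gaussian trapezoidal matrices

Let $G$ be Gaussian, with columns $g_j$ and leading blocks $G_c$. Put $k=n-m$; in this subsection we allow $k=0$. Let $\rho_j$ be the distance from $g_j$ to the span of the other columns. For $S\subseteq[c]$, let $V_S$ be the volume spanned by the columns of $G_c^{-1}$ indexed by $S$.

**Lemma 3.** *With all chi-square variables in each formula independent, and $q_i=|S\cap[i-1]|$,*
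$$\det G^\top G\overset d=\prod_{i=1}^m\chi^2_{k+1},\qquad
\rho_j^{-2}\overset d=\frac1{\chi^2_{k+1}}\prod_{i<j}\Big(1+\frac{\chi^2_1}{\chi^2_{k+1}}\Big),$$
$$V_S^2\overset d=\prod_{i\in S}\frac1{\chi_1^2}\prod_{i\in[c]\setminus S}\Big(1+\frac{\chi^2_{q_i}}{\chi_1^2}\Big).$$

*Proof.* Run Gram–Schmidt from the last column to the first. The vector $g_i$ is standard Gaussian in a space of dimension $n-i+1$ that contains the $m-i$ later columns. Given those columns, its squared distance to their span is $\chi^2_{k+1}$. This proves the first formula.

If column $j$ is deleted, the distances for $i>j$ do not change. For $i<j$ the span loses one dimension, so the squared distance gains a conditionally independent $\chi_1^2$. The ratio of the two Gram determinants is $\rho_j^{-2}$, which proves the second formula.

For the third, let $X_i$ be the submatrix of $G_c^{-1}$ with rows $[i]$ and columns $S\cap[i]$. It has full column rank and depends only on the first $i$ rows of $G$. Let $g$ be the part of row $i$ of $G$ to the left of the diagonal.

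- If $i\notin S$, then $X_i$ is $X_{i-1}$ with the row $-g^\top X_{i-1}/G_{ii}$ appended. The Gram determinant is multiplied by $1+\|Pg\|^2/G_{ii}^2$, where $P$ projects onto the $q_i$-dimensional column space of $X_{i-1}$.
- If $i\in S$, the column $e_i/G_{ii}$ is appended as well. It clears the rest of the new row, so the Gram determinant is multiplied by $G_{ii}^{-2}$.

The conditional law of each factor does not depend on the earlier rows. □

Put $\mu_q=\lambda_1+\dots+\lambda_q$, and let $f_c(q)$ be the logarithm of the product of the $q$ largest singular values of $G_c^{-1}$.

**Lemma 4.** *The following hold simultaneously w.h.p.*

*(a) All $|G_{jj}|$ and $D_{jj}$ lie in $[n^{-2},n]$.*

*(b) Both $-\ln\rho_m$ and $-\ln s_1(G)$ equal $m\lambda_{k+1}+O(\Delta)$.*

*(c) $\ln\|G_m^{-1}e_1\|=m\ln2+O(\Delta)$.*

*(d) For all $1\le q\le c\le m$, $\ f_c(q)=c\mu_q+O(\sqrt{mq\ln n}+q\ln n)$.*

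*Proof.* Part (a) follows from the bound on the Gaussian density, the bound $\mathbb ED_{jj}^4\le3n^2$, and a union bound.

We have $\mathbb E\ln\chi_a^2=\ln2+\psi(a/2)$. The centered log moment generating function of $\ln\chi_a^2$ has second derivative $\psi'(a/2+\theta)$. This is bounded uniformly for $a\ge1$ and $|\theta|\le1/4$.

The logarithm of each nontrivial factor in Lemma 3 is a signed sum of at most two such variables, because $1+\chi_a^2/\chi_b^2=(\chi_a^2+\chi_b^2)/\chi_b^2$. By Bernstein's inequality, the logarithm $X$ of a product of at most $m$ independent factors of these kinds satisfies
$$\Pr\big[\,|X-\mathbb EX|>C(\sqrt{mx}+x)\,\big]\le2e^{-x}. \tag{10}$$
The relevant means are
$$\tfrac12\mathbb E\ln(1+\chi_1^2/\chi^2_{k+1})=\lambda_{k+1},\qquad\tfrac12\mathbb E\ln(1+\chi_q^2/\chi_1^2)=\mu_q .$$

Taking $x=2\ln n$ gives $-\ln\rho_j=j\lambda_{k+1}+O(\Delta)$ for all $j$. The $\rho_j^{-2}$ are the diagonal entries of $(G^\top G)^{-1}$, so $\max_j\rho_j^{-2}\le s_1(G)^{-2}\le\sum_j\rho_j^{-2}$. This proves (b). Part (c) is the case $S=\{1\}$.

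For (d), the Cauchy–Binet formula gives
$$V_{[q]}^2\le e^{2f_c(q)}\le\sum_{|S|=q}V_S^2 .$$
Every $S$ of size $q$ has $\mathbb E\ln V_S\le c\mu_q+O(q)$, while $\mathbb E\ln V_{[q]}\ge c\mu_q-O(q\ln n)$. Apply (10) with $x=(q+3)\ln n$, and take a union bound over $c$, $q$ and the at most $n^q$ sets $S$. □

By (a), corresponding singular values satisfy $s_i(Y)\approx s_i(G)$ and $s_i(Y_c)\approx s_i(G_c)$.

### A.4 Proof of Theorem 1

*Proof.* By Lemma 1 it suffices to estimate $s_1(\mathcal A)$. Lemma 4(b) gives $\ln s_1(Y)=-m\lambda_{k+1}+O(\Delta)$. Lemma 4(d) with $q=1$ gives $\ln s_1(Y_m)=-m\ln2+O(\Delta)$. The lower bound now follows from Lemma 2.

For the upper bound, note that $\rho=\rho_m/D_{mm}$ and $|Y_{mm}|\approx1$. The entry $w_{m+1}$ is the inner product of $G_m^{-1}e_1$ with row $m+1$ of $G$, which is an independent standard Gaussian vector. Hence w.h.p. $\|w\|\ge\|G_m^{-1}e_1\|/n$. Insert Lemma 4(b) and 4(c) into the upper bound of Lemma 2. □

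### A.5 Proof of Theorem 2

*Proof.* Work on the event of Lemma 4 and fix $\epsilon\in(0,1/4)$. Implied constants may depend on $\epsilon$.

*Step 1: the triangular blocks.* Let $\nu_c(L)$ count the singular values of $Y_c$ that are at most $e^{-L}$. We claim that, uniformly in $c\le m$,
$$\nu_c(L)=\frac c{2L}+o\Big(\frac mL\Big). \tag{11}$$
Let $t_1\ge t_2\ge\cdots$ be the logarithms of the singular values of $G_c^{-1}$, and put $h=\lceil\epsilon m/L\rceil$. For $q=O(m/L)$, the error in Lemma 4(d) is $o(m)$.

The relation $\lambda_i+\lambda_{i+1}=1/i$ and monotonicity give $\lambda_{i+1}\le1/(2i)\le\lambda_i$. Comparing $t_q$ with the averages of $t_i$ over $(q-h,q]$ and over $(q,q+h]$, we obtain
$$t_q\le\frac c{2(q-h)}+o(L)\quad(h<q\le c),\qquad t_q\ge\frac c{2(q+h)}-o(L)\quad(1\le q\le c-h).$$

- For $q=\lceil c/2L\rceil+2h$, either $q>c$ or $t_q\le L/(1+2\epsilon)+o(L)$.
- For $q=\lfloor c/2L\rfloor-2h$, either $q<1$ or $t_q\ge(1+2\epsilon)L-o(L)$.

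Replacing $G_c$ by $Y_c$ shifts each $t_i$ by $O(\ln n)=o(L)$. So $|\nu_c(L)-c/2L|\le2h+1$ for large $n$. As $\epsilon$ is arbitrary, (11) follows. It applies to every fixed positive multiple of $L$, and it gives
$$K(L):=\sum_{c<m}\nu_c(L)=(1+o(1))\frac{m^2}{4L}.$$

*Step 2: exceptional directions.* Put $\tau=e^{-\epsilon L}$, and let $p$ count the singular values of $Y$ that are at most $\tau$. Adding rows cannot decrease singular values, so $p\le\nu_m(\epsilon L)=O(m/L)$.

Suppose $k-1\ge m/(\epsilon L)$. Lemma 3 and $\mathbb E(1/\chi^2_{k+1})=1/(k-1)$ give $\mathbb E\rho_j^{-2}\le e^{m/(k-1)}\le e^{\epsilon L}$. By Markov's inequality, w.h.p. $s_1(G)\ge e^{-\epsilon L/2}/n$, and so $p=0$ for large $n$. Otherwise $k=O(m/L)$. In both cases,
$$p^2+kp+m=o(m^2/L). \tag{12}$$

*Step 3: the lower bound.* Consider the symmetric matrices $M$ with zero diagonal for which each $M^{(c)}$ lies in the span of the right singular vectors of $Y_c$ with singular value at most $e^{-(1+2\epsilon)L}$. They form a space of dimension $K((1+2\epsilon)L)$.

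Write $YM=\Gamma+\Xi$, where $\Xi$ is the part above the diagonal. The columns of $\Xi$ are the vectors $Y_cM^{(c)}$, so $\|\Xi\|\le e^{-(1+2\epsilon)L}\|M\|$.

Impose the $m$ linear conditions $\Gamma\in\mathcal T$. Also require that, in the right singular basis of $Y$, the $p\times p$ block of $M$ belonging to the small singular values vanish. In that basis,
$$\|YM\|^2=\sum_{i,j}\tfrac12(s_i^2+s_j^2)M_{ij}^2\ge\tfrac12\tau^2\|M\|^2 .$$
Thus $\|\Gamma\|\ge\tau\|M\|/2$ for large $n$, and $M\mapsto\Gamma$ is injective. Since $YM\in\mathcal K$,
$$\|\mathcal A\Gamma\|=\|\bar{\mathcal A}\Xi\|\le2\sqrt m\,\|\Xi\|\le4\sqrt m\,e^{-(1+\epsilon)L}\|\Gamma\| .$$
The min-max principle, Lemma 1 and (12) give $N(L)\ge K((1+2\epsilon)L)-o(m^2/L)$.

*Step 4: the upper bound.* Decompose $\Gamma\in\mathcal T$ as $YM+\Gamma^\perp$, as in A.2, and impose two sets of linear conditions.

- $\Gamma^\perp$ is orthogonal to the right singular vectors of $\bar{\mathcal A}$ with singular value in $(0,\tau]$. By (6), there are at most $p^2+kp$ of these.
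- Each $M^{(c)}$ is orthogonal to the right singular vectors of $Y_c$ with singular value at most $e^{-(1-2\epsilon)L}$. There are $K((1-2\epsilon)L)$ of these in total.

On the resulting subspace, $\|\mathcal A\Gamma\|\ge\tau\|\Gamma^\perp\|$. Also, (8) and (9) give $\|\Gamma\|\le3\sqrt m\,e^{(1-2\epsilon)L}\|\Gamma^\perp\|$. Hence
$$\|\mathcal A\Gamma\|\ge e^{-(1-\epsilon)L}\|\Gamma\|/(3\sqrt m).$$
The min-max principle, Lemma 1 and (12) give $N(L)\le K((1-2\epsilon)L)+o(m^2/L)$. Letting $\epsilon\to0$ completes the proof. □

### A.6 Proofs for Section 4

*Proof of Corollary 1.* Write $U=Q(Y_U)$, $V=Q(Y_V)$, $\Sigma=\operatorname{diag}(\sigma)$, $\Omega_U=U^\top dU$ and $\Omega_V=V^\top dV$. Then
$$U^\top(dW)V=\Omega_U\Sigma-\Sigma\Omega_V+d\Sigma . \tag{13}$$
For $i<j$, the entries $(i,j)$ and $(j,i)$ of (13) are obtained from $((\Omega_U)_{ij},(\Omega_V)_{ij})$ by the matrix
$$\begin{pmatrix}\sigma_j&-\sigma_i\\-\sigma_i&\sigma_j\end{pmatrix},$$
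whose singular values are $|\sigma_i-\sigma_j|$ and $\sigma_i+\sigma_j$. So the linear map $(\Omega_U,\Omega_V,d\sigma)\mapsto dW$ has norm at most $2\sqrt2$. If $\sigma$ is separated, its smallest singular value is at least $\beta/\sqrt2$.

Let $J_U,J_V$ be the Jacobians of the two factors. Then $s_i(J_W)\le2\sqrt2\,s_i(J_U\oplus J_V\oplus I)$ always, and the two sides are equal up to $\approx$ under separation. Apply Theorems 1 and 2, noting that $(\ln2+\lambda_{n-m+1})m$ increases with $m$. □

*Proof of Proposition 1.* If $m=O(\ln n)$, the claim follows from $s_1(J)\le2\sqrt2$. So assume that $m/\ln n$ exceeds a large constant.

Let $z=G_m^{-1}e_1$. Then $z_1=1/G_{11}$, and for $i\ge2$,
$$z_i=-G_{ii}^{-1}\sum_{j<i}G_{ij}z_j .$$
Condition on the earlier rows. By the Paley–Zygmund inequality, the square of this sum is at least $\frac12\sum_{j<i}z_j^2$ with probability bounded below. Independently, $G_{ii}^2\le2$ with probability at least $1/2$.

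So the running sum of squares never decreases, and at each step it grows by a factor at least $5/4$ with conditional probability bounded below. A Chernoff bound gives $\|z\|\ge e^{cm}/n$ w.h.p.

The bounded density gives $|w_{m+1}|\ge\|z\|_\infty/n$ and $|G_{mm}|\ge1/n$ w.h.p. Markov's inequality gives $D_{mm}\le n$ w.h.p. Apply Lemma 2 with $\rho\le1$, and then Lemma 1. □

*Proof of Proposition 2.* Forward substitution gives
$$\mathbb E\|G_m^{-1}e_j\|^2=\frac1m\Big(1+\frac1m\Big)^{m-j}\le\frac em .$$
By Markov's inequality, w.h.p. $s_1(G_m)^2\ge1/(en)$. Also, w.h.p. all $D_{jj}^2\le4n$. Hence $s_1(Y)^2\ge s_1(Y_m)^2\ge1/(4en^2)$. Lemmas 1 and 2 give $s_1(J)=\Omega(n^{-2}m^{-3/2})$, while $\|J\|_2\le2\sqrt{2m}$. □

### A.7 Proof of Theorem 3

*Proof.* By A.1, $s_1(J_L)\approx s_1(\Pi\mathcal A)$. By (7) and Lemma 4(a), projection maps the lower trapezoidal matrices with zero diagonal bijectively onto $\mathcal T$, with polynomial distortion. Also $\Gamma Y^\top=(\Gamma D^{-1})G^\top$. It therefore suffices to study
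$$\Gamma\mapsto\Pi(\Gamma G^\top-G\Gamma^\top)$$
on lower trapezoidal matrices with zero diagonal.

Write
$$G=\begin{pmatrix}G_m\\Z\end{pmatrix},\qquad\Gamma=\begin{pmatrix}G_m\Lambda\\\Gamma_2\end{pmatrix},$$
where $\Lambda$ is strictly lower triangular. The image of $\Gamma$ is determined by the blocks
$$E_{11}=G_m(\Lambda-\Lambda^\top)G_m^\top,\qquad E_{21}=(\Gamma_2-Z\Lambda^\top)G_m^\top .$$
Let $\kappa=e^{f_m(2)}$. This is the norm of $E\mapsto G_m^{-1}EG_m^{-\top}$ on skew-symmetric matrices. We have
$$\|\Lambda\|\le\kappa\|E_{11}\|,\qquad\Gamma_2=E_{21}G_m^{-\top}+Z\Lambda^\top,\qquad\|G_m^{-1}\|_2\le\kappa\|G\|_2 .$$
Since $\|G\|_2\le n^2$, it follows that $\|\Gamma\|\le n^{O(1)}\kappa(\|E_{11}\|+\|E_{21}\|)$.

Conversely, choose $\Lambda$, depending only on $G_m$, with $\|E_{11}\|=1$ and $\|\Lambda\|=\kappa/\sqrt2$. Put $\Gamma_2=Z\Lambda^\top$, so that $E_{21}=0$. The first row of $Z$ is an independent standard Gaussian vector, so w.h.p. $\|\Gamma_2\|\ge\|\Lambda\|_2/n\ge\kappa\,n^{-O(1)}$.

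Hence $s_1(J_L)\approx1/\kappa$. Lemma 4(d) and $\mu_2=1$ give $\ln\kappa=m+O(\Delta)$.

For $W$ itself, let $\Omega_{11}$ and $\Omega_{21}$ be the upper and lower blocks of $Q^\top dV_L$. Then
$$U^\top(dW)Q=\big(\Omega_U\Sigma-\Sigma\Omega_{11}+d\Sigma\ \big|\ \Sigma\Omega_{21}^\top\big).$$
As in Corollary 1, the smallest singular value of the Jacobian of $W$ is $\approx s_1(J_U\oplus J_L\oplus I)$. Theorem 1 in dimension $m$ gives $\ln s_1(J_U)=-m+O(\Delta)$ with probability $1-O(1/m)$. □

### A.8 Proof of Corollary 2

*Proof.* The image of $J$ is almost surely the whole tangent space, so
$$\mathbb E_R\|J\Gamma_t-R\|^2=\frac1d\sum_i\big(1-\eta s_i(J)^2\big)^{2t}.$$
Fix $\epsilon\in(0,1)$. A term with $s_i\le t^{-(1+\epsilon)/2}$ equals $1-o(1)$. A term with $s_i>t^{-(1-\epsilon)/2}$ is at most $\exp(-2\eta t^\epsilon)=o(1/\ln t)$. All terms lie in $[0,1]$.

By Theorem 2, the fraction of singular values at most $t^{-(1\pm\epsilon)/2}$ is $(1+o(1))/((1\pm\epsilon)\ln t)$. Let $\epsilon\to0$. □

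### A.9 Proof of Theorem 4

We use the compact WY representation [13]: for any number of reflectors, $I-Q(Y)=YTY^\top$, where $T$ is upper triangular with all diagonal entries equal to 2. For $n$ reflectors it gives
$$\det(I-Q(Y))=2^n\prod_jY_{jj}^2 . \tag{14}$$

*Proof.* Write $Q=Q(Y)$, and let $a_1\ge\dots\ge a_n$ be the singular values of $I-Q$.

*The target.* By (14), almost surely 1 is not an eigenvalue of $Q$. So $Q$ is an orthogonal direct sum of copies of $-1$ and of plane rotations by angles $\phi\in(0,\pi)$. Whenever $|1-e^{i\phi}|<\delta$, increase $\phi$ until $|1-e^{i\phi}|=\delta$. Call the result $Q^*$. Then $\|Q-Q^*\|_2\le\delta$, and $I-Q^*$ has singular values $\max(a_i,\delta)$.

The matrix $Q^*$ has no nonzero fixed vector, and every such orthogonal matrix lies in the image of (1). To see this, take $y_1$ parallel to $e_1-Q^*e_1$. Then $H_1Q^*$ fixes $e_1$. It differs from $Q^*$ by rank one, so its fixed space has dimension one. Its trailing block therefore has no nonzero fixed vector, and induction applies.

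*The determinant at the target.* Let $q=\lfloor n/L\rfloor\le n/2$, and let $\tilde Y$ consist of the first $n-q$ columns of $Y$. We have $\mathbb E\ln\chi^2_{q+1}\ge\ln(q+1)-1$ and $\mathbb E\ln D_{jj}^2\le\ln n$. By Lemma 3 and (10), w.h.p.
$$\ln\det\tilde Y^\top\tilde Y\ge(n-q)\Big(\ln\frac{q+1}n-1\Big)-O(\sqrt{n\ln n})\ge-n(\ln L+2).$$
By the WY representation, the nonzero singular values $b_1\ge\dots\ge b_{n-q}$ of $I-Q(\tilde Y)$ have product $2^{n-q}\det\tilde Y^\top\tilde Y$. Each is at most 2. Since $Q-Q(\tilde Y)$ has rank at most $q$, we have $a_i\ge b_{i+q}$. Hence
$$\prod_{i\le n-2q}a_i\ge2^{n-2q}\det\tilde Y^\top\tilde Y\ge(e^2L)^{-n}.$$
As $\delta^{2q}\ge e^{-2n}$, this gives
$$\prod_{i=1}^n\max(a_i,\delta)\ge(e^4L)^{-n}. \tag{15}$$

*The displacement.* Suppose $\|Q(Y')-Q^*\|_2\le\delta/2$. Each singular value of $I-Q(Y')$ is then at least half the corresponding singular value of $I-Q^*$. By (14) and (15),
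$$\prod_j|Y'_{jj}|\ge(2e^2\sqrt L)^{-n}.$$
The AM–GM inequality gives $\sum_j|Y'_{jj}|\ge n/(15\sqrt L)$.

The initial entries $|Y_{jj}|$ are independent, lie in $[0,1]$, and have means at most $(n-j+1)^{-1/2}$. These means sum to at most $2\sqrt n$, so a Chernoff bound gives $\sum_j|Y_{jj}|\le3\sqrt n$ w.h.p. By the Cauchy–Schwarz inequality,
$$\|Y'-Y\|\ge\frac1{15}\sqrt{\frac nL}-3\ge\frac1{30}\sqrt{\frac nL}$$
whenever $L\le n/90^2$. This proves the implication with $c=90^{-2}$. Applying it to $Y'=Y$ shows that $\|Q-Q^*\|_2>\delta/2$. □

### A.10 Proof of Corollary 3

*Proof.* By (3) and the Cauchy–Schwarz inequality, a descent sequence for a nonnegative loss satisfies
$$\|\theta^t-\theta^0\|^2\le2\,\ell(\theta^0)\sum_{i<t}\eta_i . \tag{16}$$
Normalizing a nonzero vector at most doubles its distance to a given unit vector. Displacement bounds for unit vectors therefore apply to unnormalized iterates, up to a factor 2.

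(a) Here $\ell(\theta^0)\le n\delta^2/2$, and Theorem 4 requires $\|\theta^t-\theta^0\|^2\ge cn/(4L)$. By (16), the time is at least $c/(4L\delta^2)$.

(b) Let the initial matrix be $W=U\Sigma V^\top$. Apply Theorem 4 to $U$ with $L=cn$, and put $W^*=Q^*\Sigma V^\top$. The initial error is at most $2\delta$, and $\ell(\theta^0)\le2n\delta^2$. If $W'=U'\Sigma'V'^\top$ achieves the stated reduction, then
$$\|W'-W^*\|_2\le\varepsilon:=\frac{\beta\delta}{40\sqrt n}.$$
We show that $\|Y_U'-Y_U\|\ge1/(4\sqrt n)$.

Suppose first that $\|U'-U\|_2>1/2$. Then the claim follows from
$$\|U'-U\|_2\le2\sum_j\|y_j'-y_j\|\le2\sqrt n\,\|Y_U'-Y_U\| .$$

Now suppose that $\|U'-U\|_2\le1/2$. Each column $u'$ of $U'$ is an eigenvector of $W'W'^\top$, with some eigenvalue $\xi$. Hence $\|(W^*W^{*\top}-\xi)u'\|\le5\varepsilon$. The eigenvalues $\sigma_i^2$ of $W^*W^{*\top}$ differ pairwise by at least $\beta$, so all but at most one are at distance at least $\beta/2$ from $\xi$. Thus $u'$ is within $20\varepsilon/\beta$ of some column of $Q^*$ or its negative.

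Distinct signed columns of $Q^*$ are at least $\sqrt2$ apart, and $\|U'-Q^*\|_2\le1/2+\delta$. So that column has the same index as $u'$, and its sign is positive. It follows that $\|U'-Q^*\|_2\le20\sqrt n\,\varepsilon/\beta=\delta/2$. Theorem 4 then gives $\|Y_U'-Y_U\|\ge1$.

In both cases, (16) bounds the time below by $1/(256\,n^2\delta^2)=e^{\Omega(n)}$. □
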